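# The partition effect in renewable median regression with many Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Renewable quantile regression passes an estimate and an accumulated kernel Hessian from one machine to the next. Fan et al. observed that the error of their IPW-renewable estimator rises with the number of machines $M$, but found no simple rule for the rise. We ask whether the transmitted Hessian gives the early machines their proper weight when the dimension $p$ grows, and what is lost when it does not. We consider median regression with Gaussian covariates, normal scale-mixture errors, a compactly supported kernel, and known bounded weights that are independent of the covariates and the standardized error. With $N$ records in total, we assume $M\ll p\ll N/M$ by polynomial margins. For a class of power-law bandwidths, the squared error relative to the pooled estimator is $1+o(1)+N^{o(1)}M\min(1,L/N)^2$, where $L$ is the sample size at which sample size times bandwidth reaches $p$. Under the bandwidth rule of Fan et al., a polynomial loss becomes possible once $p$ is polynomially larger than $N^{3/5}$. From $p=N^{3/4}$ on, the final estimator is no better than that of the first machine, up to a subpolynomial factor. In the same model, a dimension-dependent bandwidth removes the loss without extra communication.

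**Keywords** Distributed algorithm · Growing dimension · Kac–Rice formula · Renewable estimation · Weighted quantile regression

## 1 Introduction

Large biomedical datasets are often held at several sites, and their outcomes are often analyzed by quantile regression (QR) [1]. When some covariates are missing, inverse probability weighting (IPW) leads to the estimator [2]

$$\arg\min_{\beta}\sum_{i}w_i\,\rho_\tau(y_i-x_i^T\beta),$$

where the sum is over complete cases, $\rho_\tau$ is the check loss, and $w_i$ is the inverse probability of being complete. Fan et al. [3] proposed the IPW-renewable algorithm for this problem. It combines renewable estimation [4] with convolution smoothing [5], and each of its stages visits the machines in sequence.

Their simulations show a puzzling pattern. With the total sample size fixed, the error increases with the number of machines, although the pooled smoothed estimator loses essentially nothing. They attribute this *partition effect* to the renewable approximation and its initialization, and report no simple rule for it. Existing theory does not predict the effect. The limit theorems for unpenalized renewable QR [3, 6, 7] concern low dimension and give sufficient conditions for matching the pooled estimator. For sparse penalized estimators, restrictions on the number of batches have recently been traced to a gradient term omitted from the quadratic surrogate [8, 9]; see also [10] for QR. That term comes from the penalty and is absent here.

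We examine the transmitted Hessian itself. It uses only the records whose fitted residuals lie within one bandwidth of zero. The first machine necessarily fits at least $p$ such records, even when far fewer true errors are that small. Does this give the first machine too much weight, and how much accuracy does that cost?

We answer the question with upper and lower bounds that match up to subpolynomial factors. They hold for the median in a Gaussian-design model, with $p$ polynomially between $M$ and the local sample size. To our knowledge, they give the first sharp threshold, in terms of exponents, for the number of machines that renewable QR tolerates in growing dimension. We do not treat estimated weights, or missingness models that depend on the response or covariates. The model includes complete data, so the effect we identify does not require missingness.

The proof compares the nonlinear algorithm with a linear Gaussian recursion whose Hessians are tilted by a determinant. It starts from a change of variables of Kac–Rice type. Such formulas were used for a single empirical risk in [11, 12], and the finite-sample density of regression quantiles in [1] is an early relative. Expected determinants of subsampled Hessians appear in [13]. Our additions are the comparison along the whole sequence of machines and a fractional-moment bound showing that the first error is forgotten slowly.

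Section 2 reviews the algorithm, and Sect. 3 states the results. Section 4 relates them to the simulations in [3], and Sect. 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2 The IPW-renewable algorithm

Each of $M$ machines holds $n$ complete cases. Write $N_m=mn$ and $N=Mn$, and take $\tau=1/2$. For a symmetric kernel $K$, put

$$K_h(r)=h^{-1}K(r/h),\qquad \psi_h(r)=\int_0^rK_h(t)\,dt.$$

The algorithm multiplies each record by its weight and then smooths. Starting from $H_0=0$, machine $m$ solves

$$H_{m-1}\big(\hat\beta^{(m)}-\hat\beta^{(m-1)}\big)=\sum_{i=1}^n w_{mi}x_{mi}\psi_{h_m}(r_{mi}),\qquad r_{mi}=w_{mi}\big(y_{mi}-x_{mi}^T\hat\beta^{(m)}\big). \tag{1}$$

It transmits $\hat\beta^{(m)}$ together with

$$H_m=H_{m-1}+G_m,\qquad G_m=\sum_{i=1}^n w_{mi}^2K_{h_m}(r_{mi})x_{mi}x_{mi}^T. \tag{2}$$

This is Stage 2 of Algorithm 2 in [3], where $h_m=(N_m\log N_m)^{-1/4}$. For $M=1$ it gives the pooled smoothed estimator.

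We call $W_m=\{i:|r_{mi}|<h_m\}$ the *window* of machine $m$. For a kernel supported on $[-1,1]$, only these records enter $G_m$. At the true parameter, the first window would contain $O(nh_1)$ records on average. At the fitted parameter it contains at least $p$ (Lemma 1).

## 3 Statistical property in growing dimension

### 3.1 The partition effect

All limits are taken as $N\to\infty$.

**Assumption 1.**

- (a) The records are independent and identically distributed, with $y=x^T\beta_0+\sigma Z$. Here $x\sim\mathcal N(0,I_p)$, $Z\sim\mathcal N(0,1)$ and the pair $(\sigma,w)$ are mutually independent. The law of $(\sigma,w)$ is fixed, $\sigma\ge1$, and the known weight satisfies $1\le w\le\bar w<\infty$.
- (b) $K$ is a continuous symmetric density, positive on $(-1,1)$ and zero elsewhere.
- (c) For some fixed $c_0>0$, $p\ge N^{c_0}M$ and $n\ge N^{c_0}p$.
- (d) $N^{-c_0}\ge h_1\ge\dots\ge h_M$ and $n\sum_mh_m^3=o(p)$. For a fixed $a\in[0,1)$ and some $L=L_N\in[1,N^{1/c_0}]$,
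$$h_m=N^{o(1)}\,\frac pL\Big(\frac L{N_m}\Big)^a\quad\text{uniformly in }m.$$

Condition (d) says that $p/(N_mh_m)=N^{o(1)}(L/N_m)^{1-a}$. Thus $L$ is the sample size at which a window around the true hyperplane holds about $p$ records.

Condition (a) permits heavy tails, since no moment of $\sigma$ is required. By equivariance, a general covariance $\Sigma\succ0$ is also covered if the error is measured by $\|\Sigma^{1/2}(\hat\beta-\beta_0)\|$.

Define

$$f=\frac{E(w/\sigma)}{\sqrt{2\pi}},\qquad v=\frac{Ew^2}{4},\qquad R_M=\frac{\|\hat\beta^{(M)}-\beta_0\|^2}{vp/(f^2N)},\qquad \Delta=M\min\Big(1,\frac LN\Big)^2 .$$

**Theorem 1.** *Under Assumption 1, for every fixed $\eta>0$, with probability tending to one,*

$$\max\{1-\eta,\ N^{-\eta}\Delta\}\ \le\ R_M\ \le\ 1+\eta+N^{\eta}\Delta .$$

*If $M=1$, then $R_1\to_p1$ for every admissible $L$.*

The last assertion applies to the pooled estimator with bandwidth $h_M$. Hence $R_M$ is asymptotically the ratio of the renewable and pooled squared errors. Applied to the first machine alone, it gives a ratio of $M\{1+o_p(1)\}$.

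**Remark 1.** Informally, the first estimate has squared error of order $p/n$. The algorithm corrects it very little until about $L$ records have arrived, and dilutes it at the usual rate afterwards. When $n\le L\le N$, the first machine therefore receives weight about $L/N$ instead of $n/N$. This leaves a squared error of about $(L/N)^2p/n$.

### 3.2 The choice of bandwidth

For the rule used in [3], $a=1/4$ and $L=p^{4/3}$.

**Corollary 1.** *Suppose Assumption 1(a) and (b) hold and $h_m=(N_m\log N_m)^{-1/4}$. Let $p=N^{\theta+o(1)}$ and $M=N^{\mu+o(1)}$, where $1/2\le\theta<1$ and $0\le\mu<1-\theta$. Then*

$$\frac{\log R_M}{\log N}\to_p\Big[\mu-\Big(2-\frac{8\theta}3\Big)_+\Big]_+ .$$

*If $\mu<2-8\theta/3$, then $R_M\to_p1$.*

Within this range there are three regimes.

| Dimension | Behavior of the renewable estimator |
|---|---|
| $\theta\le3/5$ | It has the pooled accuracy for every admissible $\mu$. |
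| $3/5<\theta<3/4$ | It has the pooled accuracy if $\mu<2-8\theta/3$. Otherwise $R_M=N^{o_p(1)}Mp^{8/3}/N^2$. |
| $\theta\ge3/4$ | $R_M=N^{o_p(1)}M$, as for the first machine alone. |

For example, with $p=N^{2/3}$ the loss begins at $M=N^{2/9}$, although each machine still holds $N^{1/9}$ records per coefficient.

The loss can be avoided by letting the bandwidth depend on $p$. A rule of this kind, with exponent $2/5$, was recommended for pooled data in [5].

**Corollary 2.** *Suppose Assumption 1(a)–(c) hold and $h_m=(p/N_m)^a$ for a fixed $a\in(1/3,1)$. Then $R_M\to_p1$.*

The messages and the number of passes are unchanged.

## 4 Comparison with the reported simulations

We have run no new simulations. Table 2 of [3] reports absolute errors at the median for 50,000 records and 50 covariates, with pooled value 1.76. The last row below is computed from that table.

| $M$ | 5 | 10 | 20 | 50 | 100 |
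|---|---|---|---|---|---|
| Absolute error of IPW-renewable | 1.85 | 1.97 | 2.18 | 2.37 | 2.88 |
| Squared ratio to pooled, minus one | 0.10 | 0.25 | 0.53 | 0.81 | 1.68 |

The excess is roughly proportional to $M$. At $M=100$, the first machine has 500 records and $h_1\approx0.13$, while the error standard deviation is 5. Only about 11 true errors are expected within one bandwidth of zero, yet 51 coefficients are fitted.

This is consistent with the mechanism above, but it is not a consequence of Theorem 1. That experiment has an intercept, binary covariates and estimated response-dependent weights, and it includes values of $M$ that are not small relative to $p$.

## 5 Conclusion

Under Assumption 1, the partition effect is governed by the single quantity $M\min(1,L/N)^2$. A bandwidth that is harmless for pooled estimation can cost a renewable algorithm almost all the benefit of the later machines. Comparing pooled smoothed and unsmoothed estimators therefore cannot rule out smoothing as a cause.

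We have not determined the subpolynomial factor in Theorem 1. Other quantile levels, non-Gaussian designs, kernels with unbounded support and estimated weights also remain open.

## Supplementary Materials

### S1 Notation and preliminary bounds

It suffices to treat small $\eta$, so fix $\eta\in(0,c_0/2)$. Positive constants $c,C$ may depend on $\eta$ and on the fixed quantities in Assumption 1. All asymptotic bounds are uniform in $m$. We write $\phi_b$ for the $\mathcal N(0,bI_p)$ density.

Besides the Hoeffding and Bernstein inequalities, we use four standard facts.

- (F1) For independent random signs $\chi_i$, 1-Lipschitz functions $\varphi_i$ vanishing at zero, and convex increasing $F\ge0$, we have $EF(\frac12\sup_t|\sum\chi_i\varphi_i(t_i)|)\le EF(\sup_t|\sum\chi_it_i|)$, with $t$ ranging over a bounded set [14, Theorem 4.12].
- (F2) A $k\times p$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt p+\sqrt{2t}$ with probability at least $1-2e^{-t}$ [15].
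- (F3) If $Ee^{u^T\xi}\le e^{s\|u\|^2/2}$ for all $u\in\mathbb R^p$, then $P\{\|\xi\|^2>s(p+2\sqrt{pt}+2t)\}\le e^{-t}$ [16].
- (F4) Translating a centered Gaussian vector cannot increase its probability of lying in a centered ball [17].

Put $e_m=\hat\beta^{(m)}-\beta_0$. Since $H_0=0$, we may take $e_0=0$. Within a machine we drop the index $m$ and write

$$\varepsilon_i=\sigma_iZ_i,\qquad r_i(e)=w_i(\varepsilon_i-x_i^Te),\qquad \mathcal L(e)=\sum_i\int_0^{r_i(e)}\psi_h(t)\,dt.$$

Then $e_m$ minimizes $\mathcal L(e)+\frac12(e-e_{m-1})^TH_{m-1}(e-e_{m-1})$. At this minimizer define

$$g_m=\sum_{i\in W_m}w_ix_i\psi_h(r_i),\qquad b_m=\frac14\sum_{i\notin W_m}w_i^2,\qquad A_m=\sum_{i\notin W_m}\frac{|r_i|}{2(\sigma_i^2+\|e_m\|^2)}.$$

Finally, set

$$T=LN^\eta,\qquad u_m=\frac1m+2\min\Big(1,\frac T{N_m}\Big)^2,\qquad \rho_m^2=\frac{2vp}{f^2n}\,u_m .$$

Thus $\rho_m\le\rho_1\le C\sqrt{p/n}$.

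**Lemma 1.** *Almost surely, $|W_1|\ge p$, $H_1\succ0$, and every update has a unique solution.*

*Proof.* Almost surely any $p$ of the $x_i$ are linearly independent. The first loss is then coercive and has a minimizer. Outside the window $\psi_h=\pm1/2$, so stationarity places a signed sum $\sum_{i\notin W_1}\pm w_ix_i$ in the span of $\{x_i:i\in W_1\}$. For each fixed set of size below $p$ and each fixed choice of signs, this has probability zero.

Hence $|W_1|\ge p$ and $H_1\succ0$. A convex function with positive definite Hessian at a minimizer has no other minimizer. The later objectives are strongly convex. $\square$

**Lemma 2.** *There are constants $C_1,C_2$, a number $\delta=N^{-c}\ge n^{-1/2}$, and an event $\mathcal G$ with $P(\mathcal G)\to1$ on which the following hold. First, $\|H_M\|\le N^{C_2}$. Second, whenever $\|e_{m-1}\|\le\rho_1$,*

$$\|e_m\|\le\bar\rho:=C_1\sqrt{p/n},\qquad |W_m|\le\delta n,\qquad \Big|\frac{b_m}{nv}-1\Big|\le\delta,\qquad \Big|\frac{A_m}{nf}-1\Big|\le\delta. \tag{3}$$

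*Proof.* The Gaussian heat equation gives

$$E\{\mathcal L(e)-\mathcal L(0)\}=\frac n2\int_0^{\|e\|^2}E\big[w^2K_h\big(w\sqrt{\sigma^2+t}\,Z\big)\big]\,dt .$$

For $\|e\|\le1$ this lies between $cn\|e\|^2$ and $Cn\|e\|^2$.

Let $Y$ be the supremum over $\|e\|\le\bar\rho$ of the absolute deviation of $\mathcal L(e)-\mathcal L(0)$ from its mean. Symmetrization and (F1) give

$$(EY^p)^{1/p}\le C\bar\rho\Big(E\Big\|\sum_ix_i\Big\|^p\Big)^{1/p}\le CC_1p,$$

with $C$ independent of $C_1$. So $Y\le CC_1p$ with probability at least $1-e^{-p}$.

On that event, $\mathcal L(e)-\mathcal L(0)$ is at least $(cC_1^2-CC_1)p$ when $\|e\|=\bar\rho$, and at most $(C+CC_1)p$ when $\|e\|\le\rho_1$. Choose $C_1$ so large that $\bar\rho>\rho_1$ and the first bound exceeds the second. Since $\mathcal L(e_m)\le\mathcal L(e_{m-1})$, convexity gives $\|e_m\|\le\bar\rho$.

With probability at least $1-Ce^{-cp}$, the local design matrix has norm at most $3\sqrt n$, and

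$$\sum_i\frac{w_i^2}4=nv+O(\sqrt{np}),\qquad \sum_i\frac{w_i|Z_i|}{2\sigma_i}=nf+O(\sqrt{np}),$$

$$\#\{i:|\varepsilon_i|\le h+\bar\rho^{2/3}\}\le n(h+\bar\rho^{2/3})+\sqrt{np}.$$

At most $9n\bar\rho^{2/3}$ indices have $|x_i^Te_m|>\bar\rho^{2/3}$. Hence $|W_m|\le Cn(h+\bar\rho^{2/3})$, which also yields the bound on $b_m$. Moreover,

$$\Big|A_m-\sum_i\frac{w_i|Z_i|}{2\sigma_i}\Big|\le C\Big(\sum_i|x_i^Te_m|+n\bar\rho^2+h|W_m|\Big)\le Cn(\bar\rho+h).$$

Finally, $\|H_M\|\le CN/h_M\le N^{C_2}$. A union bound over the machines completes the proof. $\square$

### S2 The law of one update

Let $\omega_m$ consist of all pairs $(\sigma_i,w_i)$ on machine $m$, the set $W_m$, and the pairs $(x_i,r_i)$ for $i\in W_m$. The quantities $G_m$, $g_m$ and $b_m$ are functions of $\omega_m$.

Define a reference law $P_0$ under which records are independent. Draw $(\sigma_i,w_i)$ from its original law, and put $i$ in the window with probability

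$$q_i=\frac{2h}{\sqrt{2\pi}\,w_i\sigma_i}\le h .$$

For a record in the window, draw $x_i\sim\mathcal N(0,I_p)$ and $r_i\sim\mathrm{Unif}(-h,h)$ independently.

Under $P_0$ we can write $G_m=\sum_{i=1}^nd_ix_ix_i^T$, with standard Gaussian $x_i$ independent of the $d_i$. Here $d_i=w_i^2K_h(r_i)$ in the window and $d_i=0$ outside it. Thus

$$0\le d_i\le C/h,\qquad E_0d_i=f. \tag{4}$$

Let $\mathcal A$ be the set of integers in $[nf(1-2\delta),nf(1+2\delta)]$, and put $b_m'=(1+1/p)b_m$.

**Lemma 3.** *Given the earlier machines, the law of $(\omega_m,e_m)$ restricted to (3) has a density with respect to $P_0(d\omega_m)\,de$ that is at most*

$$C\exp\{Cnh(h^2+\|e\|^2)\}\,\det(H_m)\sum_{\alpha\in\mathcal A}\phi_{b_m'}\big((H_{m-1}+\alpha I)e-H_{m-1}e_{m-1}-g_m\big).$$

*Proof.* Condition on all $(\sigma_i,w_i)$. Fix a set $W$ with $|W|\le\delta n$, and with $|W|\ge p$ if $m=1$. Fix signs $\chi_i$ for $i\notin W$, and condition on the records in $W$. Put

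$$\Phi(e)=H_{m-1}(e-e_{m-1})-\sum_{i\in W}w_ix_i\psi_h(r_i(e)),\qquad S=\frac12\sum_{i\notin W}\chi_iw_ix_i .$$

On the open convex set $O=\{e:|r_i(e)|<h\text{ for all }i\in W\}$, the Jacobian of $\Phi$ is

$$H_{m-1}+G(e)\succ0,\qquad G(e)=\sum_{i\in W}w_i^2K_h(r_i(e))x_ix_i^T .$$

So $\Phi$ maps $O$ diffeomorphically onto its image.

The update has window $W$, outside signs $\chi$ and value $e$ exactly when $e\in O$, $S=\Phi(e)$, and $\chi_ir_i(e)\ge h$ for all $i\notin W$. Condition on the Gaussian vector $S$ and substitute $S=\Phi(e)$. The density of the update on this event is

$$1_O(e)\,\det\{H_{m-1}+G(e)\}\int 1\{\chi_ir_i\ge h\ \forall i\notin W\}\,p_e(\Phi(e),r)\,dr, \tag{5}$$

where $p_e$ is the joint Gaussian density of $S$ and $(r_i(e))_{i\notin W}$ at the fixed vector $e$. The restriction on $A_m$ adds an indicator depending on $(e,r)$ inside the integral.

Let $s_i^2=\sigma_i^2+\|e\|^2$. Given $r$, the vector $S$ has mean $-Ae$, where $A=\sum_{i\notin W}|r_i|/(2s_i^2)$. Its covariance is

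$$\sum_{i\notin W}\frac{w_i^2}4\Big(I-\frac{ee^T}{s_i^2}\Big).$$

This matrix is at most $b_mI$ and, for $\|e\|\le1$, has determinant at least $b_m^p/2$. The conditional density of $S$ at $\Phi$ is therefore at most $\sqrt2\,\phi_{b_m}(\Phi+Ae)$.

With $\alpha=\lfloor A\rfloor\in\mathcal A$,

$$\|\Phi+Ae\|^2\ge\frac{\|\Phi+\alpha e\|^2}{1+1/p}-p.$$

As $b_m\ge p$ for large $N$, it follows that $\phi_{b_m}(\Phi+Ae)\le C\sum_{\alpha\in\mathcal A}\phi_{b_m'}(\Phi+\alpha e)$. This bound does not depend on $r$ or $\chi$.

Summing the remaining integral over $\chi$ gives at most $\prod_{i\notin W}P(|r_i(e)|\ge h)$. Since $P(|r_i(e)|<h)\ge q_i(1-h^2-\|e\|^2)$, this product is at most

$$\exp\{Cnh(h^2+\|e\|^2)\}\prod_{i\notin W}(1-q_i).$$

Finally, for fixed $e$ and $i\in W$, change variables from $\varepsilon_i$ to $r_i(e)$. Given $x_i$, the density of $r_i(e)$ is at most $q_i/(2h)$. These factors and $\prod_{i\notin W}(1-q_i)$ are exactly those of $P_0$. $\square$

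### S3 Comparison with a linear recursion

Extend $P_0$ by independent vectors $\zeta_j\sim\mathcal N(0,I_p)$. For a deterministic sequence $\alpha=(\alpha_j)$ in $\mathcal A$, define $\tilde e_0=0$ and

$$\tilde e_j=(H_{j-1}+\alpha_jI)^{-1}\Big(H_{j-1}\tilde e_{j-1}+g_j+\sqrt{b_j'}\,\zeta_j\Big). \tag{6}$$

Let $\mathcal K_m$ be the event that $H_1\succ0$, $\|H_m\|\le N^{C_2}$, and the bounds on $|W_j|$ and $b_j$ in (3) hold for all $j\le m$. Put

$$\Lambda_m=\prod_{j=1}^m\frac{\det H_j}{\det(H_{j-1}+nfI)},\qquad Q_m(\mathcal E)=E_0[\Lambda_m1_{\mathcal E\cap\mathcal K_m}].$$

When $H_1\succ0$, the product telescopes:

$$\Lambda_m=(nf)^{-p}\det(H_m)\exp(-D_m),\qquad D_m=\sum_{j=2}^m\log\det(I+nfH_{j-1}^{-1}). \tag{7}$$

**Lemma 4.** *Under $P_0$, $\Lambda_m$ is a supermartingale with $\Lambda_0=1$. For every Borel set $B$,*

$$P\big(e_m\in B,\ \|e_j\|\le\rho_j\ \forall j<m,\ \mathcal G\big)\le e^{o(p)}\Big\{\max_\alpha Q_m(\tilde e_m\in B)+e^{-2p}\Big\}.$$

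*Proof.* By Cauchy–Binet and (4), a $k\times k$ principal minor of $G_j$ has mean $\binom nkf^kk!\le(nf)^k$ in any fixed orthonormal basis. Expanding in an eigenbasis of a fixed $H\succeq0$ gives $E_0\det(H+G_j)\le\det(H+nfI)$. This proves the first assertion.

On the event in the second assertion, (3) holds for all $j\le m$. Multiply the bounds of Lemma 3. The constants and the sums over $\mathcal A$ cost at most $(Cn)^M=e^{o(p)}$. The exponential factors have total exponent at most

$$Cn\sum_jh_j^3+Cp\sum_jh_ju_j+Cph_1 .$$

We have $\sum_jh_j/j\le h_1(1+\log M)=o(1)$. The sum $\sum_jh_j\min(1,T/N_j)^2$ is at most $2h_1$ if $T<n$. If $T\ge n$, it is at most

$$N^{o(1)}\frac pn\Big(\frac TL\Big)^{1-a}=o(1).$$

So the total exponent is $o(p)$.

For each $\alpha$, what remains is the density of (6) multiplied by $\Lambda_m^\alpha$. Here the superscript means that $nf$ is replaced by $\alpha_j$ in the $j$th factor. On $\mathcal K_m\cap\{\Lambda_m^\alpha\ge e^{-2p}\}$, the analogue of (7) gives $D_m^\alpha\le Cp\log N$.

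The inequality $\log(1+tx)\le t\log(1+x)$, valid for $t\ge1$ and $x\ge0$, gives

$$(1-2\delta)D_m\le D_m^\alpha\le(1+2\delta)D_m. \tag{8}$$

Hence $\log(\Lambda_m^\alpha/\Lambda_m)\le C\delta p\log N=o(p)$ on that event. Thus $\Lambda_m^\alpha\le e^{-2p}+e^{o(p)}\Lambda_m$ on $\mathcal K_m$. $\square$

In particular, $Q_m$ has mass at most one, and $Q_M(\mathcal E)\le Q_m(\mathcal E)$ for events determined by the first $m$ machines.

**Lemma 5.** *Outside an event of $Q_m$-mass at most $e^{-p}$, the following hold for all $j\le m$:*

$$\Big\|\sum_{i\in W_j}x_ix_i^T\Big\|=o(n),\qquad \|H_j\|\le N^{o(1)}\max(N_j,L),$$

$$\Big\|\frac{H_j}{N_jf}-I\Big\|\le N^{-c}\quad\text{if }N_j\ge T.$$

*Proof.* On $\mathcal K_m$ we have $\Lambda_m\le N^{C_2p}$. It therefore suffices to bound the $P_0$-probability of failure within $\mathcal K_m$ by $N^{-C_2p}e^{-p}$. Take $t=C'p\log N$ with $C'$ large. The first claim follows from (F2) and $|W_j|\le\delta n$.

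For a unit vector $u$, the quantity $u^TH_ju$ is a sum of $N_j$ independent terms with mean $f$. By (4) and monotonicity of the bandwidths, their $l$th moments are at most $l!\,(C/h_j)^{l-1}$ for $l\ge2$. Bernstein's inequality and a $1/4$-net of size at most $9^p$ give

$$\|H_j-N_jfI\|\le C\Big(\sqrt{N_jt/h_j}+t/h_j\Big),$$

except with probability $2\cdot9^pe^{-t}$. Take a union bound over $j$ and substitute $p/(N_jh_j)=N^{o(1)}(L/N_j)^{1-a}$. $\square$

### S4 The first error is forgotten slowly

Up to the factors in (8), $D_M$ is the logarithm of the volume contraction that (6) applies to the first error. We now bound it from above.

**Lemma 6.** *If $N_m\le LN^{-\eta}$, then $Q_m(D_m\ge\eta p\log N)\le e^{-p}$ for large $N$.*

*Proof.* Fix $\nu\in(0,1)$ with $C_2\nu\le\eta/4$. For $H\succeq0$ put

$$F(H)=\det(H+nfI)^{1-\nu},\qquad \Theta=(H+nfI)^{-1}.$$

Successive rank-one updates give

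$$\frac{F(H+G_j)}{F(H)}\le\prod_{i=1}^n(1+d_ix_i^T\Theta x_i)^{1-\nu}.$$

For $z\ge0$ we have $(1+z)^{1-\nu}\le1+z/2+C_\nu1\{z>0\}$. Independence, (4) and $P_0(d_i>0)\le h_j$ therefore yield

$$E_0F(H+G_j)\le F(H)\exp\big\{\tfrac12nf\operatorname{tr}\Theta+C_\nu nh_j\big\}.$$

If $H=0$, then $nf\operatorname{tr}\Theta=p$. If $H\succ0$, then $nf\operatorname{tr}\Theta\le\log\det(I+nfH^{-1})$. Iterating,

$$E_0\big[F(H_m)e^{-D_m/2};\,H_1\succ0\big]\le(nf)^{(1-\nu)p}\exp\Big\{\frac p2+C_\nu n\sum_{j\le m}h_j\Big\}.$$

By Assumption 1(d), $n\sum_{j\le m}h_j\le N^{o(1)}p(N_m/L)^{1-a}=o(p)$. On $\mathcal K_m$ we have $\det H_m\le N^{C_2\nu p}F(H_m)$. Hence (7) gives

$$Q_m(D_m\ge\eta p\log N)\le N^{C_2\nu p}\,e^{p}\,N^{-\eta p/2}\le e^{-p}.\qquad\square$$

**Lemma 7.** *Outside an event of $Q_M$-mass at most $4e^{-p}$,*

$$D_M\le p\log\{N^{5\eta}\max(1,N/L)\}.$$

*Proof.* Let $k=\lfloor LN^{-\eta}/n\rfloor$. If $k\ge M$, apply Lemma 6. Otherwise $L<N^{1+\eta}$, and by Lemma 5 we may assume $\|H_M\|\le N^{1+\eta+o(1)}$.

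Suppose $k\le1$, so that $L<2nN^\eta$. By definition, $Q_M(\Lambda_M<e^{-p})\le e^{-p}$. Off this event, (7) gives

$$D_M\le p+p\log\{\|H_M\|/(nf)\}\le p\log\big(N^{1+2\eta+o(1)}/L\big).$$

Suppose $2\le k<M$. By Lemma 6 we may assume $D_k\le\eta p\log N$. Put $\lambda=(\det H_k)^{1/p}$. Since the $H_j$ increase and $t\mapsto\log(1+e^t)$ is convex,

$$D_k\ge(k-1)\log\det(I+nfH_k^{-1})\ge(k-1)\,p\log(1+nf/\lambda).$$

Using $e^t-1\le te^t$, we obtain $nf/\lambda\le\eta N^\eta\log N/(k-1)$. As $n(k-1)\ge LN^{-\eta}/3$, this gives $\lambda\ge LN^{-2\eta-o(1)}$.

Also, $Q_M(\Lambda_M<e^{-p}\Lambda_k)\le e^{-p}E_0\Lambda_k\le e^{-p}$. Off this event, (7) gives

$$D_M\le D_k+p+p\log(\|H_M\|/\lambda)\le p\log\big(N^{1+4\eta+o(1)}/L\big).\qquad\square$$

### S5 Proofs of the main results

*Proof of Theorem 1.* Put $B_j=\alpha_j(H_{j-1}+\alpha_jI)^{-1}$, so that $B_1=I$ and $0\prec B_j\preceq I$. Solving (6) gives

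$$\tilde e_m=\sum_{j\le m}V_{mj}\,\frac{g_j+\sqrt{b_j'}\,\zeta_j}{\alpha_j},\qquad V_{mj}=(I-B_m)\cdots(I-B_{j+1})B_j .$$

Let $U_m=\sum_jV_{mj}V_{mj}^T$. Then $U_1=I$ and

$$U_m=(I-B_m)U_{m-1}(I-B_m)+B_m^2 .$$

Induction gives $U_m\preceq I$. Since $\sum_jV_{mj}=I$, Cauchy–Schwarz gives $U_m\succeq I/m$.

*Upper bound.* Let $m_0=\lceil T/n\rceil$, and work on the event where the conclusions of Lemma 5 hold. For $j>m_0$, every eigenvalue of $B_j$ is $\{1+O(N^{-c})\}/j$. Consequently, for $m\ge j\ge m_0$,

$$\prod_{l=j+1}^m\|I-B_l\|\le\frac jm\exp\{O(N^{-c}\log N)\}.$$

For $m\ge m_0$ it follows that

$$\|U_m\|\le\{1+o(1)\}\frac{m_0^2+m-m_0}{m^2}\le\{1+o(1)\}u_m,$$

because $m_0(m_0-1)\le2(m_0-1)^2\le2(T/n)^2$. For $m<m_0$ we have $\|U_m\|\le1\le u_m$.

Let $\mathcal F$ record the $\omega_j$ with each $x_i$ known only up to sign. The quantities $\Lambda_m$, $B_j$, $b_j$, the event $\mathcal K_m$ and the event of Lemma 5 are $\mathcal F$-measurable. Under $P_0$, given $\mathcal F$, the signs are independent and uniform. By Lemma 5, each $g_j$ is then sub-Gaussian with variance proxy $o(n)$. On these events,

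$$E_0\big[\exp(u^T\tilde e_m)\mid\mathcal F\big]\le\exp\Big[\{1+o(1)\}\frac{v\|U_m\|\,\|u\|^2}{2nf^2}\Big].$$

By (F3), for each fixed $t>0$ there is $c_t>0$ such that, uniformly in $\alpha$,

$$Q_m\Big(\|\tilde e_m\|^2>(1+t)\frac{vp}{f^2n}u_m\Big)\le e^{-c_tp}. \tag{9}$$

Take $t=1$ and apply Lemma 4 to the first index $m$ with $\|e_m\|>\rho_m$. Summing over $m$ shows that, with probability tending to one, no such index exists. Therefore, uniformly over Borel sets $B$,

$$P(e_M\in B)\le e^{o(p)}\max_\alpha Q_M(\tilde e_M\in B)+o(1). \tag{10}$$

Equations (9) and (10) give, with probability tending to one,

$$R_M\le(1+t)Mu_M\le(1+t)(1+2N^{2\eta}\Delta).$$

If $M=1$, using $U_1=I$ directly gives $R_1\le1+t$.

*First lower bound.* Given all the $\omega_j$, the vector $\tilde e_M$ is Gaussian. On $\mathcal K_M$ its covariance is at least

$$\{1-o(1)\}\frac{v}{nf^2}\,U_M\ \succeq\ \{1-o(1)\}\frac{v}{Nf^2}\,I .$$

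Write $\tilde e_M$ as a centered Gaussian vector with the last covariance plus an independent vector. By (F4) and the lower tail of $\chi^2_p$, the conditional probability that $\|\tilde e_M\|^2\le(1-t)vp/(f^2N)$ is at most $e^{-c_tp}$. By (10), $R_M\ge1-t$ with probability tending to one.

*Second lower bound.* The same covariance is at least $(c/n)V_{M1}V_{M1}^T$. On the event of Lemma 7, (8) gives

$$\det V_{M1}=\exp(-D_M^\alpha)\ge e^{-o(p)}\{N^{-5\eta}\min(1,L/N)\}^p .$$

The conditional density of $\tilde e_M$ is at most $(Cn)^{p/2}/\det V_{M1}$. A ball of radius $\rho$ has volume at most $(C\rho/\sqrt p)^p$. Taking

$$\rho=N^{-6\eta}\sqrt{p/n}\,\min(1,L/N),$$

we obtain

$$Q_M(\|\tilde e_M\|\le\rho)\le(CN^{-\eta})^p+4e^{-p}.$$

By (10), $R_M\ge cN^{-12\eta}\Delta$ with probability tending to one. Since $t$ and $\eta$ can be arbitrarily small, the theorem follows. $\square$

*Proof of Corollary 1.* Assumption 1(c) holds because $\mu<1-\theta\le\theta$. Condition (d) holds with $a=1/4$ and $L=p^{4/3}$, since $n\sum_mh_m^3=O(N^{1/4})=o(p)$. Apply Theorem 1 with $\Delta=N^{\mu-(2-8\theta/3)_++o(1)}$. $\square$

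*Proof of Corollary 2.* Here $L=p$ and $n\sum_mh_m^3\le Cp(p/n)^{3a-1}=o(p)$. So (d) holds after decreasing $c_0$. Finally, $\Delta=p^2/(nN)\le N^{-2c_0}$, and Theorem 1 applies. $\square$
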